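\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\E}{\mathbf E}
\newcommand{\F}{\mathscr F}
\newcommand{\T}{\boldsymbol T}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\tx}{\tilde{\boldsymbol x}}

\title{A Short Proof that Incentive Compatibility\\
Need Not Extend to the Convex Hull}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mechanisms found by mathematical programming are often certified to be
incentive compatible on only finitely many types. Lundy and Fu (2020) proved
that such a certificate may not carry over to the types in between: there is a
dominant strategy incentive compatible (DSIC) allocation rule for two agents
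that has no DSIC extension, even a randomized one, to the convex hull of its
type space. Their proof uses a seven-dimensional construction and an analysis
of the possible payments.

We prove the same theorem with two items, which must be allocated both or not
at all. One agent has three types and the other has two. The impossibility
follows from three weak monotonicity inequalities, with no analysis of payments
and no extra step for randomization. No two-agent example with finite type
spaces has smaller dimension or fewer types.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A mechanism asks agents for their private \emph{types} and uses the answers to
choose an outcome and payments. It is dominant strategy incentive compatible
(DSIC) if an honest answer is optimal for each agent whatever the others say.
On a finite type space this requirement is a finite system of linear
inequalities, so one can search for a good DSIC mechanism by linear programming
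\citep{CS02,DFK15}. The finite type space, however, is often just a grid or a
sample, and the agents who eventually use the mechanism may have types outside
it.

\paragraph{Questions we study.}
Given an allocation rule that is DSIC on a finite type space $\T$, can its
outcomes on $\T$ be kept while it is completed to a DSIC rule on the convex
hull $\Conv(\T)$? The main theorem of \citet[Theorem~3]{LF20} says that this
can be impossible, even with randomization. We ask how little is needed to
prove it.

Their proof has two stages. The first uses four types per agent in three
dimensions. It shows that certain payments must coincide, deduces that a new
type must choose from the old menu, and so excludes deterministic extensions.
The second stage adds four types and four dimensions, with large allocations in
the new coordinates, and bounds payments from both sides to exclude lotteries.
We know of no other proof in the literature.

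\paragraph{Our Results.}
We prove the theorem in full with an auction of two items to two additive
agents (Theorem~\ref{thm:main}). The only constraint beyond supply is that the
seller cannot part with one item and keep the other. The allocation rule is a
$3\times 2$ table, and it is DSIC without payments.

We keep the outline of Lundy and Fu's argument: force the outcomes at a new
type of agent~1 against two reports of agent~2, and observe that these outcomes
violate weak monotonicity for agent~2. The simplification is in the forcing,
which is where nearly all of their work lies. In our example each of the two
outcomes is forced by a single weak monotonicity inequality. Each inequality
has only one solution in the square $[0,1]^2$ of allocation probabilities, a
corner, so lotteries are excluded at no extra cost.

Section~\ref{sec:min}, which the proof does not need, shows that the dimension
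and the numbers of types are the smallest possible for two agents with finite
type spaces.

\subsection{Related Works}

Extensions are known to exist when types are single dimensional \citep{DFK15}.
They also exist when the feasible set is downward closed or, more generally,
single swap feasible \citep{LF20}. For one agent, an extension is obtained by
letting new types choose from the existing menu. \citet{HN26} identify the two
extreme extensions in that case, and refer to Lundy and Fu for the failure with
several agents.

Our only tool is the necessity of weak monotonicity, a standard fact
\citep{Rochet87,SY05,BCLMNS06}. Our use of it is familiar from lower bounds for
truthful scheduling \citep{NR01,CKV09}: an agent's bundle cannot change when
the items she holds become strictly more attractive to her and all other items
become strictly less so. Our contribution is an instance in which two such
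steps suffice.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \citet{LF20} with two agents. Agent~$i$ has a type $t_i$ in
a set $T_i\subseteq\mathbb R_+^m$, and her value for an allocation
$x_i\in\mathbb R_+^m$ is $\langle t_i,x_i\rangle$. We write
$\T=T_1\times T_2$, and $t_{-i}$ for the type of the other agent. The pair
$(x_1,x_2)$ must lie in a given feasible set $\F\subseteq\mathbb R_+^{2m}$.

\paragraph{Mechanisms.}
An allocation rule $\bx=(x_1,x_2)$ assigns to each $\bt\in\T$ an outcome in
$\F$, which may be random (with finite mean). It is \emph{DSIC} if there are
payment rules $p_i:\T\to\mathbb R_+$ such that, for all $i$, all
$t_i,t_i'\in T_i$ and all $t_{-i}\in T_{-i}$,
\begin{equation}
\label{eq:dsic}
\langle t_i,\E x_i(t_i,t_{-i})\rangle-p_i(t_i,t_{-i})
\;\ge\;
\langle t_i,\E x_i(t_i',t_{-i})\rangle-p_i(t_i',t_{-i}).
\end{equation}

\paragraph{Extensions.}
Recall that $\Conv(\T)=\Conv(T_1)\times\Conv(T_2)$.

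\begin{definition}
An \emph{extension} of $\bx$ is an allocation rule $\tx$ on $\Conv(\T)$, with
outcomes in $\F$, such that $\tx(\bt)$ and $\bx(\bt)$ are identically
distributed for each $\bt\in\T$.
\end{definition}

An extension may be randomized, and its payments need not agree with those of
$\bx$, even on~$\T$.

\paragraph{Weak monotonicity.}
Add \eqref{eq:dsic} to the same inequality with $t_i$ and $t_i'$ exchanged. The
payments cancel, so every DSIC rule satisfies
\begin{equation}
\label{eq:wm}
\bigl\langle t_i-t_i',\;\E x_i(t_i,t_{-i})-\E x_i(t_i',t_{-i})\bigr\rangle\ge 0
\end{equation}
for all $i,t_i,t_i',t_{-i}$. A rule satisfying \eqref{eq:wm} is called
\emph{weakly monotone}.

\section{DSIC Convex Extensions}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There are a feasible set $\F$, a two-agent type space $\T$ and a DSIC
allocation rule $\bx$ on $\T$ such that no extension of $\bx$ to $\Conv(\T)$,
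deterministic or randomized, is DSIC. One can take $m=2$, $|T_1|=3$ and
$|T_2|=2$, with $\bx$ deterministic and implemented by zero payments.
\end{theorem}

We describe the rule, check that it is DSIC, and then show that it cannot be
extended.

\subsection{The construction}

There are two items, $a$ and $b$. We identify the bundles $\emptyset$, $a$,
$b$, $ab$ with the vectors $[0,0]$, $[1,0]$, $[0,1]$, $[1,1]$. Either both
items are allocated or neither is:
\[
\F=\{(\emptyset,\emptyset),\ (ab,\emptyset),\ (a,b),\ (b,a),\ (\emptyset,ab)\}.
\]
The type spaces are $T_1=\{O,A,B\}$ and $T_2=\{L,H\}$. The table gives these
types and the rule $\bx$. Agent~1 chooses the row, agent~2 chooses the column,
and each entry is the pair $(x_1,x_2)$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|cc}
        & L=[0,0]               & H=[1,1]\\ \hline
O=[0,0] & (\emptyset,\emptyset) & (ab,\emptyset)\\
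A=[2,0] & (a,b)                 & (a,b)\\
B=[0,2] & (a,b)                 & (b,a)
\end{array}
\]

\begin{proposition}
\label{prop:dsic}
The rule $\bx$ is DSIC with zero payments.
\end{proposition}

\begin{proof}
Agent~2's value depends only on how many items she gets, and this number is
constant along each row. As for agent~1, type $O$ is indifferent among all
bundles. Type $A$ wants only $a$, and always gets it. Type $B$ wants only $b$;
she gets it against $H$, and no report would get it for her against $L$.
\end{proof}

\subsection{Non-existence of extensions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:dsic}, it suffices to show that $\bx$ has no weakly
monotone extension. Suppose $\tx$ is one, and consider agent~1's type
$M=\tfrac12(A+B)=[1,1]\in\Conv(T_1)$. Let $y=\E\tilde x_1(M,L)$ and
$z=\E\tilde x_1(M,H)$. The coordinates of $y$ and $z$ are the probabilities
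that agent~1 gets each item, so they lie in $[0,1]$.

Against $L$, type $B$ gets $a$. By \eqref{eq:wm},
\[
0\le\langle M-B,\;y-[1,0]\rangle=(y_a-1)-y_b .
\]
Hence $y=[1,0]$, and by feasibility $\tx(M,L)=(a,b)$ with probability one.

Against $H$, type $O$ gets $ab$. By \eqref{eq:wm},
\[
0\le\langle M-O,\;z-[1,1]\rangle=(z_a-1)+(z_b-1).
\]
Hence $z=[1,1]$, and by feasibility $\tx(M,H)=(ab,\emptyset)$ with probability
one.

So against $M$, agent~2 gets item $b$ when her type is $L$ and nothing when it
is $H$. This violates \eqref{eq:wm}, since
\[
\langle H-L,\;[0,0]-[0,1]\rangle=-1<0. \qedhere
\]
\end{proof}

\paragraph{Remark.}
Lundy and Fu's example has two features that their theorem does not assert: the
feasible set is the range of the rule, and the agents are symmetric. Both can
be had here. Shrinking $\F$ to the range of the rule only removes candidate
extensions. For symmetry, run two copies of the example with the roles
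exchanged. Both agents then have type space $T_1\times T_2\subseteq\mathbb
R_+^4$, and an agent reporting $(s,t)$ against $(s',t')$ receives
$(x_1(s,t'),x_2(s',t))$. This rule is DSIC with zero payments because values
add across the copies. Given a weakly monotone extension of it, fix the reports
in the second copy at $O$ and $L$. The outcome of the first copy is then a
weakly monotone extension of $\bx$, which we have shown not to exist.

\section{Minimality of the Example}
\label{sec:min}

The next proposition records two cases in which extensions exist. The arguments
are the standard menu construction (see \citealp{HN26}) and the
single-dimensional one of \citet{Myerson81} and \citet{DFK15}.

\begin{proposition}
\label{prop:min}
Let $T_1,T_2$ be finite and nonempty, and let $\bx$ be DSIC on $T_1\times T_2$
for any feasible set $\F$. If one $T_i$ is a singleton, or if each $T_i$ lies
on a line, then $\bx$ has a DSIC extension.
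\end{proposition}

\begin{proof}
Suppose that $T_2$, say, is a singleton. Give each new type of agent~1 the
outcome and payments of a report in $T_1$ that maximizes her utility. Agent~1's
menu is unchanged and every type gets a best entry of it. Agent~2 has no
misreport available.

Now suppose that $T_i=\{c_i+s\,d_i: s\in S_i\}$ for $i=1,2$, where $d_i\ne0$
and $S_i\subset\mathbb R$ is finite. Identify each type in $\Conv(T_i)$ with
its parameter $s\in[\min S_i,\max S_i]$. Define $\tx$ by rounding each
parameter down to the nearest element of $S_i$ and applying $\bx$. Fix
agent~$i$ and her opponent's report, and let $w(s)$ be her expected allocation
when she reports $s$. By \eqref{eq:wm} for $\bx$, the step function
$q(s)=\langle d_i,w(s)\rangle$ is nondecreasing. Charge her
\[
K+\langle c_i+s\,d_i,\,w(s)\rangle-\int_{\min S_i}^{s}q(u)\,du ,
\]
where the constant $K$ is large enough to make the payments nonnegative. Type
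$s$ then loses $\int_{s'}^{s}\bigl(q(u)-q(s')\bigr)\,du\ge0$ by reporting $s'$.
\end{proof}

In a two-agent counterexample with finite type spaces, therefore, one agent has
three non-collinear types, which requires $m\ge2$, and the other has at least
two types. Theorem~\ref{thm:main} meets all three bounds at once.

\section{Conclusion and Future Work}

The failure of DSIC extension found by Lundy and Fu already occurs with two
items and six type profiles, and weak monotonicity alone detects it. In our
example it comes from a single all-or-nothing constraint. If the seller could
also withhold items one at a time, the feasible set would be downward closed,
and their positive result would supply an extension.

We have minimized the dimension and the numbers of types, but not the number of
outcomes. Our rule uses four, and we leave open whether three suffice. A
broader problem is to characterize the feasible sets on which every DSIC rule
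extends.

\end{document}
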